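\documentclass[11pt,oneside]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ev}{\mathbb{E}_{\mathbf{v}}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\ms}{\boldsymbol}
\newcommand{\mb}{\mathbf}

\begin{document}

\title{An elementary proof of the strong law of large numbers\\ for multiple testing Normal means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Doerge studied the simultaneous testing of $m$ Normal means when the average absolute correlation of the statistics is $O(m^{-\delta})$. They proved the strong law of large numbers for the numbers of rejections and false rejections and, when a positive proportion of the means are zero, for the false discovery proportion. We give a complete proof in about one page. The covariance of two rejections is bounded by one application of the Cauchy--Schwarz inequality to a sum of independent variables. Almost sure convergence then follows because the cubes of the centered averages have summable increments. The argument uses no orthogonal expansion, no computation with the Normal density and no subsequence. A separate short argument gives the strong law for their two conditional procedures, without their homogeneity assumption.
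\end{abstract}

\section{Introduction}

In the Normal means problem, one observes $m$ correlated Normal statistics and must decide which of them have mean zero. A multiple testing procedure (MTP) for this problem is stable when its number of rejections, its number of false rejections and its false discovery proportion (FDP) stay close to their expectations. The main theorem of \citet[Theorem~1]{CD} establishes such stability, as a strong law of large numbers (SLLN), under a condition on the $l_1$-norm of the correlation matrix which they call principal correlation structure (PCS).

Their proof expands the bivariate Normal density in Hermite polynomials, bounds these polynomials through the asymptotics of Airy and Bessel functions, and applies a strong law of \citet{Lyons}. The purpose of this article is to prove the theorem without any of these tools, and without quoting others in their place.

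\subsection{Main contributions}

Our proof has three steps, each a few lines long.
\begin{enumerate}
\item One Normal variable can have correlation $\rho$ with each of $n=\lfloor\rho^{-2}\rfloor$ independent Normal variables. A bounded variable cannot have covariance of larger order than $n^{-1/2}$ with each of $n$ independent bounded variables. So two rejections have covariance $O(|\rho|)$.
\item The averages $a_m$ of a bounded sequence move by $O(1/m)$ per step. If $\sum a_m^2/m<\infty$, the increments of $a_m^3$ are therefore summable, which forces $a_m\to0$.
\item One algebraic identity transfers the SLLN from the two counts to the FDP.
\end{enumerate}
This gives the whole theorem, with arbitrary means and variances, singular covariance matrices, and one- or two-sided p-values. The first two steps also allow a weaker hypothesis than PCS.

As a complement, which the main proof does not use, we show that PCS alone gives the SLLN for the two counts of the conditional MTPs, where the statistics form a triangular array.

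\subsection{Related work}

Covariance bounds of the type in the first step are classical. \citet{Gebelein} showed that the maximal correlation of a Normal pair is $|\rho|$. \citet{Schwartz} used Mehler's formula to bound the variance of an average of bounded functions of Normal variables. Hermite expansions also underlie the results of \citet{AS}, \citet{Hou} and \citet{HS} on empirical distributions of correlated Normal variables. For half-lines one can instead differentiate the bivariate Normal distribution function in $\rho$, following \citet{Plackett}.

The shortest earlier route to the theorem that we know of combines one of these bounds with the criterion of \citet{DEL} and \citet{Lyons}. The bound rests on a spectral or analytic study of the bivariate Normal law, and the criterion is proved by choosing a subsequence and filling its gaps. Our proof needs neither argument.

The devices we use have precedents. The Cauchy--Schwarz step is the easiest case, that of a single summand, of the theorem of \citet{DKS} on the maximal correlation of partial sums. We observe that, after rounding $\rho^{-2}$ down, this easy case serves for every $\rho$. The second step proves the Davenport--Erd\H{o}s--LeVeque criterion by a discrete form of the cubing argument that \citet{Tao} gave for a variant of Barb\u{a}lat's lemma; see also \citet{FW}. The moment bound used for triangular arrays is a form of Gaussian concentration. We derive it by a coupling in the manner of \citet{Chatterjee} and \citet{BRW}, and apply it through a standard smoothing of indicators that also appears in \citet{Hou}. What we contribute is the resulting proof; the statements of the three lemmas are not new.

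\subsection{Organization of article}

Section~\ref{secModel} fixes the notation. Sections~\ref{secVar}--\ref{secMarg} contain the entire proof of the main theorem. Section~\ref{secCond} states the result for conditional testing, which is proved in Appendix~\ref{secProofs}. Section~\ref{secDisc} comments on the scope of the argument.

\section{Multiple testing Normal means}\label{secModel}

Throughout, $\Phi$ is the standard Normal distribution function, $\mathbb{V}$ denotes variance, and $t\in(0,1)$ is a fixed rejection threshold.

\subsection{Marginal multiple testing}

Let $\zeta_1,\zeta_2,\ldots$ be jointly Normal, with means $\mu_i$ and standard deviations $s_i>0$. As in \citet[Section~3.3]{CD}, the $m$th problem uses the first $m$ terms of this one sequence. The hypothesis $H_{i0}:\mu_i=0$ has one-sided p-value $p_i=1-\Phi(\zeta_i/s_i)$ or two-sided p-value $p_i=2\Phi(-|\zeta_i|/s_i)$. In either case $p_i$ is uniform on $(0,1)$ when $\mu_i=0$.

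The marginal MTP rejects $H_{i0}$ when $p_i\le t$. Put
\[
R_m(t)=\sum_{i=1}^m 1_{\{p_i\le t\}},\qquad
V_m(t)=\sum_{i=1}^m 1_{\{\mu_i=0\}}1_{\{p_i\le t\}},\qquad
\FDP_m(t)=\frac{V_m(t)}{\max\{R_m(t),1\}}.
\]
If $\pi_{0,m}$ is the proportion of zeros among $\mu_1,\ldots,\mu_m$, then
\begin{equation}\label{eqMean}
\E[R_m(t)]\ge\E[V_m(t)]=t\,m\,\pi_{0,m}.
\end{equation}

\subsection{Conditional multiple testing}

For conditional testing, the $m$th vector of statistics is written as $\ms{\zeta}=\ms{\mu}+\ms{\eta}+\mb{v}$, where $\ms{\eta}$ and $\mb{v}$ are independent centered Normal vectors in $\mathbb{R}^m$. All four vectors may change arbitrarily with $m$, on a common probability space.

The conditional MTP uses the p-values above with $\ms{\eta}$ held fixed. The adjusted conditional MTP, defined when every $v_i$ has positive standard deviation $\sigma_{i,m}$, replaces $\zeta_i/s_i$ in the p-values by $(\zeta_i-\eta_i)/\sigma_{i,m}$. For either procedure, the three quantities above are written $R_m(t|\ms{\eta})$, $V_m(t|\ms{\eta})$ and $\FDP_m(t|\ms{\eta})$. The symbol $\Ev$ means expectation over $\mb{v}$ with $\ms{\eta}$ fixed.

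\subsection{Principal correlation structure}

Let $\|\mb{A}\|_1$ be the sum of the absolute values of the entries of a matrix $\mb{A}$. Let $\mb{R}_m$ be the correlation matrix of $(\zeta_1,\ldots,\zeta_m)$. In the marginal setting, PCS is the condition
\begin{equation}\label{eqPCS}
\varpi_m:=m^{-2}\|\mb{R}_m\|_1=O(m^{-\delta})\quad\text{for some }\delta>0.
\end{equation}
In the conditional setting, $\mb{R}_m$ is replaced by the correlation matrix $\mb{R}_{\mb{v}}$ of those components of $\mb{v}$ that have positive variance.

\section{SLLN for Normal means problem under dependence}

\subsection{Variance of the number of rejections}\label{secVar}

\begin{lemma}\label{lemCov}
Let $(U,W)$ be bivariate Normal with standard marginals and correlation $\rho\in[-1,1]$. For all Borel functions $f,g:\mathbb{R}\to[0,1]$,
\[
|\cov(f(U),g(W))|\le|\rho|.
\]
\end{lemma}

\begin{proof}
If $\rho=0$, then $U$ and $W$ are independent. Otherwise let $n=\lfloor\rho^{-2}\rfloor\ge1$, so that $1/2\le n\rho^2\le1$. Take independent standard Normal variables $U_0,\ldots,U_n$ and set
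\[
W'=\rho\,(U_1+\cdots+U_n)+\sqrt{1-n\rho^2}\;U_0 .
\]
For $1\le k\le n$, the pair $(U_k,W')$ has the law of $(U,W)$. The $f(U_k)$ are independent, and a $[0,1]$-valued variable has variance at most $1/4$. By the Cauchy--Schwarz inequality,
\[
n\,|\cov(f(U),g(W))|=\Big|\cov\Big(\sum_{k=1}^n f(U_k),\,g(W')\Big)\Big|\le\frac{\sqrt n}{4}.
\]
Divide by $n$ and use $n^{-1/2}\le\sqrt2\,|\rho|$.
\end{proof}

Standardizing the $\zeta_i$ and summing over all pairs $(i,j)$ gives
\begin{equation}\label{eqVar}
\mathbb{V}\Big[\sum_{i=1}^m f_i(\zeta_i)\Big]\le\|\mb{R}_m\|_1
\quad\text{for all Borel }f_i:\mathbb{R}\to[0,1].
\end{equation}

\subsection{Averages of a bounded sequence}

\begin{lemma}\label{lemCube}
Let $x_1,x_2,\ldots\in[-1,1]$ and $a_m=m^{-1}(x_1+\cdots+x_m)$. If $\sum_m a_m^2/m<\infty$, then $a_m\to0$.
\end{lemma}

\begin{proof}
We have $|a_{m+1}-a_m|=|x_{m+1}-a_m|/(m+1)\le2/(m+1)$. Since $|b^3-a^3|\le\frac32|b-a|(a^2+b^2)$ for real $a$ and $b$,
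\[
\sum_m|a_{m+1}^3-a_m^3|\le3\sum_m\frac{a_m^2+a_{m+1}^2}{m+1}<\infty.
\]
So $a_m^3$ converges, and hence so does $a_m$. A nonzero limit would make $\sum_m a_m^2/m$ diverge.
\end{proof}

\subsection{SLLN for the marginal multiple testing procedure}\label{secMarg}

Under \eqref{eqPCS}, the following is Theorem~1 of \citet{CD}.

\begin{theorem}\label{thmMain}
Suppose that \eqref{eqPCS} holds or, more generally, that $\sum_m\varpi_m/m<\infty$. Then, almost surely (a.s.),
\[
m^{-1}\big|R_m(t)-\E[R_m(t)]\big|\to0
\quad\text{and}\quad
m^{-1}\big|V_m(t)-\E[V_m(t)]\big|\to0.
\]
If also $\liminf_m\pi_{0,m}>0$, then $\big|\FDP_m(t)-\E[\FDP_m(t)]\big|\to0$ a.s.
\end{theorem}

\begin{proof}
We omit $t$ from the notation. Each of $R_m$ and $V_m$ has the form $\sum_{i\le m}f_i(\zeta_i)$, with indicator functions $f_i$ that do not depend on $m$. Let $a_m$ be the average of the variables $x_i=f_i(\zeta_i)-\E[f_i(\zeta_i)]$ over $i\le m$. By \eqref{eqVar},
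\[
\E\Big[\sum_m\frac{a_m^2}{m}\Big]\le\sum_m\frac{\varpi_m}{m}<\infty .
\]
Thus $\sum_m a_m^2/m<\infty$ a.s., and Lemma~\ref{lemCube} gives $a_m\to0$ a.s. This proves the first two claims.

Now let $\liminf_m\pi_{0,m}>0$. By \eqref{eqMean}, $\liminf_m m^{-1}\E[R_m]>0$, so $q_m=\E[V_m]/\E[R_m]\in[0,1]$ is defined for large $m$. We have $V_m=\FDP_m\cdot R_m$, even when $R_m=0$, and therefore
\begin{equation}\label{eqFDP}
\FDP_m-q_m=\frac{(V_m-\E[V_m])-\FDP_m\cdot(R_m-\E[R_m])}{\E[R_m]} .
\end{equation}
Since $0\le\FDP_m\le1$, the first two claims show that $\FDP_m-q_m\to0$ a.s. Bounded convergence gives $\E[\FDP_m]-q_m\to0$, and subtracting proves the last claim.
\end{proof}

\subsection{SLLN for the conditional multiple testing procedures}\label{secCond}

Lemma~\ref{lemCube} compares consecutive averages, so it does not apply to triangular arrays. For these, \citet[Theorem~3 and Proposition~3]{CD} add two assumptions to PCS. One is a homogeneity condition linking the decompositions for different $m$. The other is a positive lower bound on the nonzero standard deviations of the $v_i$. Neither is needed.

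\begin{theorem}\label{thmCond}
Suppose that $m^{-2}\|\mb{R}_{\mb{v}}\|_1=O(m^{-\delta})$ for some $\delta>0$. Then, for both the conditional and the adjusted conditional MTP, a.s.
\[
m^{-1}\big|R_m(t|\ms{\eta})-\Ev[R_m(t|\ms{\eta})]\big|\to0
\quad\text{and}\quad
m^{-1}\big|V_m(t|\ms{\eta})-\Ev[V_m(t|\ms{\eta})]\big|\to0.
\]
Moreover, $\big|\FDP_m(t|\ms{\eta})-\Ev[\FDP_m(t|\ms{\eta})]\big|\to0$ a.s.\ on the event that $\liminf_m m^{-1}\Ev[R_m(t|\ms{\eta})]>0$.
\end{theorem}

The FDP assertions in the two cited results carry an extra factor $m^{-1}$, and in that form they hold because the FDP lies in $[0,1]$.

For the adjusted procedure, and also when $\ms{\eta}=\mb{0}$, the null p-values are uniform given $\ms{\eta}$. In these cases \eqref{eqMean} holds with $\Ev$, so the event in Theorem~\ref{thmCond} is certain whenever $\liminf_m\pi_{0,m}>0$. In particular, under \eqref{eqPCS} all three conclusions of Theorem~\ref{thmMain} remain true for triangular arrays.

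\section{Discussion}\label{secDisc}

The proof of Theorem~\ref{thmMain} uses the dependence among the statistics only through the law of each pair, so pairwise joint Normality suffices. The shape of the rejection regions plays no role either. This is why one- and two-sided tests need no separate treatment, and the SLLN for the two counts holds for arbitrary Borel regions. Perfectly correlated pairs are simply the case $n=1$ of Lemma~\ref{lemCov}.

The price of the elementary covariance bound is a constant. Keeping the variances in the proof of Lemma~\ref{lemCov} yields Gebelein's inequality with $\sqrt2\,|\rho|$ in place of the sharp $|\rho|$. The SLLN is insensitive to this loss.

\appendix

\section{Proofs}\label{secProofs}

This appendix concerns only Theorem~\ref{thmCond}.

\subsection{A moment bound}

\begin{lemma}\label{lemMoment}
Let $\mb{Z}=(Z_1,\ldots,Z_n)$ be a Normal vector with standard marginals and correlation matrix $\mb{C}=(\rho_{ij})$. Let $f_1,\ldots,f_n:\mathbb{R}\to[0,1]$ be $L$-Lipschitz, and put $\bar f_i=f_i-\E[f_i(Z_i)]$ and $T=\sum_i\bar f_i(Z_i)$. For each integer $k\ge2$ there is a constant $C_k$, depending only on $k$, such that
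\[
\E[T^{2k}]\le C_k\,(L\|\mb{C}\|_1)^k .
\]
\end{lemma}

\begin{proof}
Let $G$ be standard Normal and independent of $\mb{Z}$. For fixed $i$, the vector $(Z_j-\rho_{ij}Z_i)_{j\le n}$ is uncorrelated with $Z_i$, and hence independent of it. So $(Z_j-\rho_{ij}Z_i+\rho_{ij}G)_{j\le n}$ has the law of $\mb{Z}$ and is independent of $Z_i$. Let $T_i$ be the value of $T$ at this vector. Then $T_i$ has the law of $T$, and
\[
\E[\bar f_i(Z_i)\,T_i^{2k-1}]=0,\qquad
|T-T_i|\le L\,|G-Z_i|\sum_j|\rho_{ij}| .
\]
Using $|\bar f_i|\le1$ and then H\"older's inequality with exponents $k$ and $k/(k-1)$, we get
\begin{align*}
\E[T^{2k}]&=\sum_i\E\big[\bar f_i(Z_i)\,(T^{2k-1}-T_i^{2k-1})\big]\\
&\le2k\sum_i\E\big[\,|T-T_i|\,(T^{2k-2}+T_i^{2k-2})\big]\\
&\le4kL\,\|\mb{C}\|_1\,\big(\E|\sqrt2\,G|^k\big)^{1/k}\,\big(\E[T^{2k}]\big)^{1-1/k}.
\end{align*}
As $T$ is bounded, this gives the claim with $C_k=(4k)^k\,\E|\sqrt2\,G|^k$.
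\end{proof}

\subsection{Proof of Theorem~\ref{thmCond}}

Fix $m$ and condition on $\ms{\eta}$, which leaves the law of $\mb{v}$ unchanged. We write $R_m$, $V_m$ and $\FDP_m$ for the conditional quantities. A test whose $v_i$ has variance zero has a constant outcome, which disappears on centering. For every other test put $Z_i=v_i/\sigma_{i,m}$. Under either procedure, $H_{i0}$ is accepted exactly when $Z_i$ lies in a nonempty interval $J_i\ne\mathbb{R}$ determined by $\ms{\eta}$. So each of $\Ev[R_m]-R_m$ and $\Ev[V_m]-V_m$ has the form
\[
S_m=\sum_{i\in I}\big(1_{J_i}(Z_i)-\Ev[1_{J_i}(Z_i)]\big)
\quad\text{for some }I\subseteq\{1,\ldots,m\}.
\]

For $\varepsilon>0$ define
\[
f_i^-(x)=\min\{1,\operatorname{dist}(x,\mathbb{R}\setminus J_i)/\varepsilon\},\qquad
f_i^+(x)=\max\{0,1-\operatorname{dist}(x,J_i)/\varepsilon\}.
\]
These functions are $\varepsilon^{-1}$-Lipschitz and satisfy $0\le f_i^-\le1_{J_i}\le f_i^+\le1$. Each differs from $1_{J_i}$ on a set of length at most $2\varepsilon$, which has standard Normal probability at most $\varepsilon$. Hence the centered sums $T^\pm=\sum_{i\in I}(f_i^\pm(Z_i)-\Ev[f_i^\pm(Z_i)])$ satisfy
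\[
T^--m\varepsilon\le S_m\le T^++m\varepsilon .
\]
By Markov's inequality and Lemma~\ref{lemMoment},
\[
\mathbb{P}\big(|S_m|>2m\varepsilon\,\big|\,\ms{\eta}\big)
\le2C_k\,\varepsilon^{-3k}\big(m^{-2}\|\mb{R}_{\mb{v}}\|_1\big)^k=O(m^{-k\delta}).
\]
The bound does not involve $\ms{\eta}$, so it also holds unconditionally. Choose $k\ge2$ with $k\delta>1$. The Borel--Cantelli lemma, applied for each rational $\varepsilon>0$, gives $S_m/m\to0$ a.s. This proves the first two claims.

For the FDP, let $D_m=|R_m-\Ev[R_m]|+|V_m-\Ev[V_m]|$. We have just shown that $D_m=o(m)$ a.s. Lemma~\ref{lemCov}, summed over pairs as in \eqref{eqVar}, gives $\Ev[D_m]\le2\|\mb{R}_{\mb{v}}\|_1^{1/2}=o(m)$. Whenever $\Ev[R_m]>0$, identity \eqref{eqFDP} holds with $\Ev$ in place of $\E$, including in the definition of $q_m$. Subtracting from that identity its $\Ev$-expectation yields
\[
\big|\FDP_m-\Ev[\FDP_m]\big|\le\frac{D_m+\Ev[D_m]}{\Ev[R_m]} .
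\]
The right side tends to $0$ a.s.\ on the event that $\liminf_m m^{-1}\Ev[R_m]>0$. \qed

\end{document}
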